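# Optimal Placement of Resampling in Sequential Monte Carlo for Probabilistic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sequential Monte Carlo (SMC) inference may resample anywhere in a probabilistic program, and the choice can change its variance exponentially. Lundén, Borgström, and Broman showed that every choice is correct under mild conditions, and asked whether an optimal one can be selected. Later work on alignment gives a useful rule, but no optimality guarantee. We answer the question for programs with weights at most one. Our criterion is the asymptotic variance of the evidence estimate, and the decision to resample may depend on the execution. We make four contributions: (i) we assign a Gittins-type index to every term, and prove that resampling when this index crosses suitable thresholds is exactly optimal for hard conditioning, and otherwise optimal up to a constant factor and an additive term logarithmic in the evidence; (ii) for programs whose draws are fair coin flips, the optimal variance is the Kullback–Leibler divergence from prior to posterior, up to a universal constant; (iii) with one fixed placement, the unmodified bootstrap particle filter matches, at polynomial overhead, every algorithm that runs and copies executions; and (iv) for finite-state programs the index placement is computable in polynomial time, whereas the best subset of `weight` statements is NP-hard to approximate within nearly exponential factors.

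**Keywords:** Probabilistic Programming · Sequential Monte Carlo · Optimal Stopping · Gittins Index · Multilevel Splitting

## 1 Introduction

A probabilistic programming language (PPL) describes an inference problem by a program that draws random values and weights its own executions. Many PPLs solve such problems with the *bootstrap particle filter* (BPF), the basic form of SMC. The BPF runs many executions side by side. Each one pauses when it reaches a `resample`, and the population is then redrawn in proportion to the weights.

Lundén et al. [1] separated `resample` from `weight` and proved that correctness does not, under mild conditions, depend on where `resample` is placed. Efficiency does, and their paper ends by asking whether resampling locations can be selected optimally in some formal sense. The state of the art is *alignment* [2,3], which resamples only at statements that all executions visit in the same order. It works well on important models. To our knowledge, however, no result compares it with the best placement, describes that placement, or says how well it performs.

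We address these three questions. We allow *guarded* placements such as `if b then resample`, which the calculus and the algorithm of [1] already support. Section 2 illustrates their effect. Section 3 defines them, together with the asymptotic relative variance $V$ of the estimate of the evidence $Z$. We write $V^*$ for the infimum of $V$ over all placements. Programs may use general recursion and continuous distributions. As in Borgström et al. [4], weights are at most one, and we allow a small weight to be split into several factors.

Sections 4 and 5 contain the main contribution.

**(i)** We define an *index* for every term, and pause executions when the index first crosses given thresholds. If all weights are 0 or 1, such a rule minimizes $V$ exactly, for every bound on the number of resampling rounds (Theorem 1). For general weights it achieves $V\le 3V^*+60\log(1/Z)$ (Theorem 2). The usual choice in rare-event simulation, which thresholds the probability of eventual success, can be exponentially worse.

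Section 6 determines how much placement can achieve.

**(ii)** Let $\mathrm{KL}$ be the divergence of the posterior on executions from the prior. Every placement has $V\ge\mathrm{KL}$. If the draws are fair coin flips, an explicit placement has $V\le 8\,\mathrm{KL}$, up to an error that vanishes as weights are split more finely (Theorem 3). Without resampling, $V\ge e^{\mathrm{KL}}-1$.

**(iii)** Suppose that some algorithm samples the posterior by running and copying executions, using $C$ random draws. It may use arbitrary look-ahead, adaptation, or backtracking. Then the BPF, with a placement that does not depend on this algorithm, matches its accuracy to within $\eta$ using $O(C\lceil\log_2(1/Z)\rceil/\eta^3)$ particles (Theorem 4).

Neither result requires the weights to be spread through the program. They may all come at its very end.

Section 7 treats the cost of finding a placement.

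**(iv)** For finite-state programs, the placement in (i) is computable in polynomial time. Choosing the best subset of `weight` statements, which is the choice explored in [1, Section 2], is NP-hard even up to a factor $2^{s^{1-\delta}}$, where $s$ is the number of states (Theorem 5).

Lemmas marked with † are proved in the appendix.

## 2 A Motivating Example

The following program flips $n$ fair coins and conditions on all of them being heads.

```
let rec flips k ok =
  if k = 0 then weight(ok)
  else let ok = ok * sample_Bern(1/2) in
       (* # *) flips (k - 1) ok
in flips n 1
```

All executions follow the same control path, so every unguarded placement is aligned. None of them helps, because no weight is seen until the last flip has been made. Formula (2) below gives $V\ge 2^n-1$ for all of them.

Now insert `if ok then resample` at `#`. An execution that has seen only heads pauses. One that has seen tails runs on, reaches `weight(0)`, and is replaced. Half of the population survives each round, and $V=n$.

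Thus a placement also decides which executions meet their future weights first. Holding back promising executions while the others run ahead acts as a look-ahead, although no weight has been changed. The rest of the paper determines how best to use this effect.

## 3 Programs, Placements, and Variance

We first describe executions (Section 3.1), then placements and the BPF (Section 3.2), and lastly the optimality criterion (Section 3.3).

### 3.1 Executions

We use the calculus of [1], but need only the following features of its semantics. Evaluating a program $\mathbf t$ produces a Markov chain of terms $X_0=\mathbf t,X_1,\dots$ with kernel $P$, law $\mathbb P$, and natural filtration $(\mathcal F_k)$. A step that evaluates `sample` is a *draw*. All other steps are deterministic. Let $g(x)=c$ if the next step from $x$ evaluates `weight(c)`, and $g(x)=1$ otherwise. Values are absorbing, and $\zeta$ is the first time at which a value is reached. All stopping times below are at most $\zeta$.

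**Definition 1.** The accumulated weight, the remaining evidence of a term $x$, and the evidence of the program are
$$W_k=\prod_{j<k}g(X_j),\qquad h(x)=\mathbb E_x[W_\zeta],\qquad Z=h(\mathbf t).$$
We let $L=\log(1/Z)$ and $M_k=W_kh(X_k)/Z$. The *posterior* $\pi$ is the law on complete executions with density $M_\zeta$ with respect to $\mathbb P$.

**Condition 1.** From every term under consideration, $\zeta<\infty$ almost surely. Moreover, $0\le g\le1$ and $0<Z<1$.

We assume Condition 1 throughout, and use the convention $0/0=0$. Since $h=gPh$, the process $M$ is a bounded martingale with $M_0=1$. It changes only at draws, while $W$ never changes at a draw.

A program uses *hard conditioning* if $g\in\{0,1\}$. It is *split* if $g\in\{0\}\cup[1/2,1]$. Every program can be made split: for $0<c<1/2$, replace `weight(c)` by $\lceil\log_2(1/c)\rceil$ equal weights with product $c$. This preserves the evidence and the posterior, and only adds places at which to pause.

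If a program has weights above one but total weight at most a known constant $B$, we can accumulate the weight in a variable and apply it, divided by $B$, at the end. Our results then apply to the rewritten program.

### 3.2 Placements

**Definition 2.** A *placement with $m$ rounds* is a sequence of stopping times $\boldsymbol\tau=(0=\tau_0\le\tau_1\le\dots\le\tau_m=\zeta)$.

Here $\tau_i$ is the time of the $i$th `resample`, or $\zeta$ if the execution finishes earlier. Aligned placements and the syntactic placements of [1] are special cases. Algorithm 1 is the BPF of [1, Algorithm 2] in this notation.

> **Algorithm 1.** The BPF with placement $\boldsymbol\tau$ and $J$ particles.
>
> 1. **Initialization:** Start $J$ copies of $\mathbf t$. Set $i=0$ and $\hat Z=1$.
> 2. **Mutation:** Run the particles independently from $\tau_i$ to $\tau_{i+1}$. Let $G^j$ be the product of the weights that particle $j$ meets in this round.
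> 3. **Correction:** Multiply $\hat Z$ by $J^{-1}\sum_jG^j$. If $\hat Z=0$, report failure and set $\hat\pi=0$.
> 4. **Termination:** If $i+1=m$, output $\hat Z$ and the distribution $\hat\pi$ that gives execution $j$ probability proportional to $G^j$.
> 5. **Selection:** Draw $J$ particles independently, with probabilities proportional to the $G^j$. Increment $i$ and go to 2.

Let $Q$ be the law of one execution drawn from $\hat\pi$, with failure as a separate outcome. We write $\|\cdot\|$ for total variation distance.

### 3.3 The Variance of a Placement

**Definition 3.** The *mass* and the *energy* of a stopping time $\tau$ are
$$a(\tau)=\mathbb E[W_\tau]\in[Z,1],\qquad b(\tau)=\mathbb E\Big[\frac{M_\tau^2}{W_\tau}\Big]=\frac{\mathbb E[W_\tau h(X_\tau)^2]}{Z^2}.\tag{1}$$
The *variance* of a placement is $V(\boldsymbol\tau)=\sum_{i<m}V_i$, where $U_i=W_{\tau_i}/a(\tau_i)$ and
$$V_i=a(\tau_i)\,\mathbb E\Big[\frac{M_{\tau_{i+1}}^2}{W_{\tau_i}}\Big]-1=\mathbb E\Big[\frac{(M_{\tau_{i+1}}-U_i)^2}{U_i}\Big].\tag{2}$$
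We let $V^*=\inf_{\boldsymbol\tau}V(\boldsymbol\tau)$, over all numbers of rounds.

This is the classical asymptotic variance of SMC [5,6]. It also controls the error for finite $J$.

**Lemma 1.**† We have $\mathbb E[\hat Z\hat\pi]=Z\pi$ and $J\operatorname{Var}(\hat Z/Z)\to V(\boldsymbol\tau)$ as $J\to\infty$. For every $J$,
$$2\|Q-\pi\|\le\mathbb E|\hat Z/Z-1|\le\sqrt{mV(\boldsymbol\tau)/J}.$$

Nothing is lost by requiring $m<\infty$. If an infinite sequence $(\tau_i)$ almost surely reaches $\zeta$, we can replace all rounds from the $i$th onward by a single round. That round contributes at most $a(\tau_i)/Z-1$, which tends to zero.

Since $W$ is nonincreasing, (2) gives
$$V_i\le a(\tau_i)\,b(\tau_{i+1})-1,\quad\text{with equality under hard conditioning.}\tag{3}$$
The equality holds because $M_{\tau_{i+1}}>0$ then forces $W_{\tau_i}=W_{\tau_{i+1}}=1$.

## 4 The Index of a Term

By (3), we want stopping times with small mass and small energy. Running longer lowers the first and raises the second. In this section we show that the best trade-offs are achieved by a single *nested* family of stopping times, so that they can be used together in one placement.

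**Definition 4.** The *index* of a term $x$ with $h(x)<1$ is
$$\nu(x)=\inf_{\tau:\ \mathbb E_x[W_\tau]<1}\frac{\mathbb E_x[W_\tau h(X_\tau)^2]-h(x)^2}{1-\mathbb E_x[W_\tau]}.$$
If $h(x)=1$, and in particular if $x$ is a value, we let $\nu(x)=1$. The *index times* are, for $\lambda\in[0,1]$,
$$\sigma_\lambda=\inf\{k:\nu(X_k)\ge\lambda\},\qquad\sigma_\lambda^+=\inf\{k:\nu(X_k)>\lambda\}\wedge\zeta.$$

The index is the lowest price, in added energy, at which the term can shed a unit of mass. It depends only on the term that remains to be evaluated. It has the form of a Gittins index [7,8], and the next lemma adapts Whittle's retirement characterization [9]. Any two index times are ordered pathwise, with $\sigma_0=0$ and $\sigma_1^+=\zeta$.

**Lemma 2.**† The function $\nu$ is measurable and $h^2\le\nu\le h$. For $\lambda\in[0,1]$, both $\sigma_\lambda$ and $\sigma_\lambda^+$ attain
$$F(\lambda)=\inf_\tau\big(Z^2b(\tau)+\lambda a(\tau)\big).$$

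**Definition 5.** The *profile* of the program is $\Phi(z)=Z^{-2}\sup_{\lambda\in[0,1]}(F(\lambda)-\lambda z)$, for $z\ge Z$.

**Lemma 3.**† The profile is convex, continuous, and nonincreasing. Furthermore:

1. $b(\tau)\ge\Phi(a(\tau))$ for every stopping time, with equality for index times.
2. Every $z\in[Z,1]$ lies in an interval $[a(\sigma_\lambda^+),a(\sigma_\lambda)]$, and $\Phi$ is affine on each such interval.
3. $\Phi(Z)=1/Z$, $\Phi(z)\ge1/z$ on $[Z,1]$, and $\Phi=1$ on $[1,\infty)$.

## 5 Optimal Placements

The profile reduces the choice of stopping times to a choice of real numbers. Define
$$R_m=\min\Big\{\sum_{i<n}\big(z_i\Phi(z_{i+1})-1\big)\ :\ n\le m,\ 1=z_0\ge z_1\ge\dots\ge z_n=Z\Big\}.\tag{4}$$
The minimum exists by compactness.

**Lemma 4.** The minimum in (4) is attained with $z_i=a(\tau_i)$ for a placement $\boldsymbol\tau$ that consists of index times.

*Proof.* Take a minimizer with the smallest $n$. It is strictly decreasing, because deleting a repeated entry $z$ removes the term $z\Phi(z)-1\ge0$.

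Suppose that an interior $z_i$ is not the mass of an index time. By Lemma 3, it lies strictly inside an interval whose endpoints are such masses and on which $\Phi$ is affine. The objective is affine in $z_i$ on that interval, and hence constant by minimality. Move $z_i$ up to the endpoint. It cannot meet $z_{i-1}$, since that would give a shorter minimizer. Repeat this for each $i$.

The corresponding index times are increasing, because they are pathwise ordered and their masses strictly decrease. ∎

We call such a placement an *index placement*, and denote it by $\boldsymbol\sigma^m$.

### 5.1 Hard Conditioning

**Theorem 1.** For every program, $V(\boldsymbol\sigma^m)\le R_m$. Under hard conditioning, every placement $\boldsymbol\tau$ with at most $m$ rounds satisfies
$$V(\boldsymbol\tau)\ge R_m=V(\boldsymbol\sigma^m).$$

*Proof.* For $\boldsymbol\sigma^m$, (3) and Lemma 3 give $V_i\le z_i\Phi(z_{i+1})-1$. Under hard conditioning, they give $V_i\ge a(\tau_i)\Phi(a(\tau_{i+1}))-1$ for every placement. Now sum over $i$. ∎

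Under hard conditioning, $h$ is the probability of eventual success, known in rare-event simulation as the *committor*. The following example shows that it cannot replace the index.

A *fair test* flips a fair coin and conditions on heads. Let $n$ be even. With probability $2^{-n/2}$, the program conditions on a single draw that succeeds with probability $2^{-n}$. Otherwise it performs $n$ fair tests. Initially, and at the start of both branches, $h=Z=2^{-n}$. A placement that thresholds $h$ therefore performs the rare draw in its first nonempty round, and (3) gives $V\ge2^{n/2}-1$.

Instead, let $\tau_i$ stop the second branch after $i$ tests, and let it hold the first branch before its draw for $i\le n/2$ and complete it for $i>n/2$. Then $a(\tau_i)\le2\cdot2^{-i}$ and $b(\tau_i)\le\frac32 2^i$. Hence $V(\boldsymbol\sigma^n)\le5n$.

### 5.2 General Weights

For general weights, (3) can be very loose. A placement may pass through a long sequence of weights in one round, and so skip masses $z$ at which $z\Phi(z)$ is large. We show that this gains little. The relevant quantity is the area under the profile,
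$$A=\int_Z^1\Phi(z)\,dz\ \ge L.$$

**Theorem 2.** Let the program be split and let $m\ge\lceil L\rceil+1$. For every $\varepsilon\in(0,1]$,
$$V^*\le V(\boldsymbol\sigma^m)\le eA\le e(1+\varepsilon)\big(V^*+2L/\varepsilon\big).$$
In particular, $V(\boldsymbol\sigma^m)\le3V^*+60L$, and $A/4\le V^*+L\le(e+1)A$.

The theorem follows from Theorem 1 and the next two lemmas.

**Lemma 5.** If $m\ge\lceil L\rceil+1$, then $R_m\le eA$.

*Proof.* Draw $\theta$ uniformly from $(0,1)$. As interior entries in (4), take $e^{-s}$ for $s\in\{\theta,\theta+1,\dots\}\cap(0,L)$. Each entry is at most $e$ times the next. The terms that end at an interior entry therefore have expected sum at most
$$\int_0^L\big(e\cdot e^{-s}\Phi(e^{-s})-1\big)\,ds=eA-L.$$
The last term is $e^{\min(\theta',L)}-1$, where $\theta'$, the fractional part of $L-\theta$, is uniform. Its mean is $\int_0^{\min(L,1)}(1-s)e^s\,ds\le L$. Some value of $\theta$ thus gives a sum of at most $eA$. ∎

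**Lemma 6.** For a split program, every placement satisfies $A\le(1+\varepsilon)(V(\boldsymbol\tau)+2L/\varepsilon)$ for all $\varepsilon\in(0,1]$.

*Proof.* Fix a round $i$, and write $z_i=a(\tau_i)$ and $U=U_i$. By orthogonality of martingale increments,
$$V_i=\mathbb E\Big[\frac{(M_{\tau_i}-U)^2}{U}+\sum_{k=\tau_i}^{\tau_{i+1}-1}\frac{(M_{k+1}-M_k)^2}{U}\Big].\tag{5}$$
For each mass $z\in(z_{i+1},z_i)$ that this round skips, define the stopping time
$$\kappa=\tau_{i+1}\wedge\inf\big\{k\ge\tau_i:\ W_k\le\max\big((z-z_{i+1})U,\ \varepsilon zM_k\big)\big\}.$$
Then $W_\kappa\le W_{\tau_{i+1}}+(z-z_{i+1})U+\varepsilon zM_\kappa$. Since $\mathbb EU=\mathbb EM_\kappa=1$, we get $a(\kappa)\le(1+\varepsilon)z$. By Lemma 3, $\Phi((1+\varepsilon)z)\le b(\kappa)$.

We claim that, pathwise,
$$\frac{M_\kappa^2}{W_\kappa}\le\frac{2M_\kappa}{\varepsilon z}+\frac{(M_{\tau_i}-U)^2}{z_iU}+\sum_{k=\tau_i}^{\tau_{i+1}-1}\frac{(M_{k+1}-M_k)^2}{W_k}\,\mathbf 1\Big\{z-z_{i+1}<\frac{W_k}U\Big\}.\tag{6}$$
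Let $Y=W_\kappa/(\varepsilon z)$. If $M_\kappa\le2Y$, the first term on the right suffices. Assume therefore that $M_\kappa>2Y$, which implies $Y>0$. Since $M_\kappa^2\le2M_\kappa Y+(M_\kappa-Y)^2$, it is enough to bound $(M_\kappa-Y)^2/W_\kappa$ by one of the remaining terms. There are two cases.

- **Case $\kappa=\tau_i$.** Here $W_\kappa=z_iU$ and $U\le Y<M_\kappa$. The second term is a bound.
- **Case $\kappa=k+1>\tau_i$.** We did not stop at $k$, so $M_k<W_k/(\varepsilon z)$ and $z-z_{i+1}<W_k/U$. Suppose that the step from $X_k$ is not a draw. As the program is split, $M_\kappa=M_k<W_k/(\varepsilon z)\le2Y$, a contradiction. The step is thus a draw, so $W_\kappa=W_k$ and $M_k<Y<M_{k+1}$. The $k$th summand is a bound.

This proves (6). Take expectations and integrate over $z\in(z_{i+1},z_i)$. This interval has length at most $z_i$, and the $k$th indicator is nonzero on a set of length at most $W_k/U$. Comparing with (5), we obtain
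$$\int_{z_{i+1}}^{z_i}\Phi((1+\varepsilon)z)\,dz\le\frac2\varepsilon\log\frac{z_i}{z_{i+1}}+V_i.$$
Summing over the rounds gives $\int_Z^1\Phi((1+\varepsilon)z)\,dz\le2L/\varepsilon+V(\boldsymbol\tau)$. Finally, $\Phi\le1/Z$ everywhere and $\Phi=1$ beyond 1, so
$$(1+\varepsilon)\int_Z^1\Phi((1+\varepsilon)z)\,dz=A+\varepsilon-\int_Z^{(1+\varepsilon)Z}\Phi(z)\,dz\ge A.\qquad∎$$

## 6 The Power of Placement

We now ask how small the optimum is (Section 6.1), and how the BPF with a good placement compares with other algorithms (Section 6.2). For these upper bounds, a simpler placement than the index placement is enough.

**Definition 6.** For $K>1$, the *$K$-ladder* has $m=\lceil L/\log K\rceil$ rounds, with $\tau_i=\inf\{k:h(X_k)\ge K^iZ\}$ for $i<m$.

We use the function $D(s,t)=s\log(s/t)-s+t\ge0$. It satisfies
$$\frac{3(s-t)^2}{2s+4t}\le D(s,t)\le\frac{(s-t)^2}t.\tag{7}$$
The left inequality is the usual step in proving Pinsker's inequality [10, proof of Lemma 2.5]. The right one follows from $\log x\le x-1$. If $N'\ge0$ has conditional mean $N$ given a $\sigma$-algebra for which $Y$ is measurable, then expanding the logarithms gives
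$$\mathbb ED(N',Y)=\mathbb ED(N',N)+\mathbb ED(N,Y).\tag{8}$$
Consequently, $\mathrm{KL}=\mathbb E[M_\zeta\log M_\zeta]$ satisfies, for every placement,
$$\mathrm{KL}=\sum_{i<m}\mathbb ED(M_{\tau_{i+1}},M_{\tau_i})=\sum_{k\ge0}\mathbb ED(M_{k+1},M_k).\tag{9}$$

### 6.1 The Optimal Variance

**Theorem 3.** Every program has $V^*\ge\mathrm{KL}$. Suppose that each draw multiplies $h$ by at most $K>1$, and that all nonzero weights lie in $[\rho,1]$, where $\rho\ge1/K$. Then the $K$-ladder satisfies
$$V(\boldsymbol\tau)\le\frac{2K^2+4}3\Big(2\,\mathrm{KL}+\frac{m-1}2\log^2\rho\Big).$$

The hypothesis on draws holds whenever every outcome has probability at least $1/K$. The last term is zero under hard conditioning. Otherwise it can be made arbitrarily small by splitting the weights further, which changes neither $m$ nor $\mathrm{KL}$. For fair coins, the optimum thus lies between $\mathrm{KL}$ and $8\,\mathrm{KL}+o(1)$. If there are at most $n$ flips, then $\mathrm{KL}\le n\log2$, whatever the program computes.

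*Proof.* By (2), (7), and (8), every placement has
$$V_i\ge\mathbb ED(M_{\tau_{i+1}},U_i)\ge\mathbb ED(M_{\tau_{i+1}},M_{\tau_i}).$$
The lower bound follows from (9).

For the ladder, let $Y_i=K^iW_{\tau_i}\le M_{\tau_i}$, $p=\mathbb EY_i\le1$, and $q=\mathbb E[M_{\tau_{i+1}}^2/Y_i]$. Then
$$V_i=pq-1\le p(q-2+p)\le q-2+p=\mathbb E\big[(M_{\tau_{i+1}}-Y_i)^2/Y_i\big].$$
While the weight is positive, every step multiplies $h$ by at most $K$. Hence $h(X_{\tau_{i+1}})\le K^{i+2}Z$ whenever $W_{\tau_{i+1}}>0$. This includes the last round, because $K^mZ\ge1$. It follows that $M_{\tau_{i+1}}\le K^2Y_i$. By (7) and (8),
$$V_i\le\frac{2K^2+4}3\Big(\mathbb ED(M_{\tau_{i+1}},M_{\tau_i})+\mathbb ED(M_{\tau_i},Y_i)\Big).$$
The first terms sum to $\mathrm{KL}$. The quantity $D(M_{\tau_i},Y_i)$ vanishes if $i=0$ or $W_{\tau_i}=0$. Otherwise $\tau_i=k+1$, where $h(X_k)<K^iZ\le h(X_{k+1})$.

If this step is a draw, then $M_k<Y_i\le M_{k+1}$, so $D(M_{\tau_i},Y_i)\le D(M_{k+1},M_k)$. A draw crosses at most one threshold. By (9), these contributions have total expectation at most $\mathrm{KL}$.

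If it is not a draw, then $t=M_{\tau_i}/Y_i\in[1,1/\rho]$, and
$$D(M_{\tau_i},Y_i)=M_{\tau_i}(\log t-1+1/t)\le\tfrac12M_{\tau_i}\log^2\rho.$$
These contributions have total expectation at most $\frac{m-1}2\log^2\rho$. ∎

### 6.2 Comparison with Other Algorithms

**Definition 7.** A *forking sampler* maintains a pool of partial executions, initially containing only $\mathbf t$. It repeatedly selects a member, extends a copy by one step of the kernel $P$ using fresh randomness, and adds the copy to the pool. Eventually it outputs a complete execution from the pool, or fails. Its decisions may use unlimited computation and full knowledge of the program. Its *cost* is the expected number of draws.

This class contains the BPF with any placement or resampling scheme. It also contains adaptive resampling [11], the alive particle filter [12], auxiliary filters [13] with arbitrary look-ahead weights, and backtracking search, provided that they propose from the program's own distributions.

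Let $S$ be the largest ratio $h(X_{k+1})/h(X_k)$ over the draws of an execution, with $S=0$ if there are none. The tail of $S$ under $\pi$ governs all these algorithms.

**Theorem 4.** Let the program be split, and let $K\ge2$.

1. A forking sampler with cost $C$ and output law $Q'$ satisfies $\|Q'-\pi\|\ge\pi(S>K)-C/K$.
2. Algorithm 1 with the 2-ladder, which has $m=\lceil\log_2(1/Z)\rceil$ rounds, satisfies
$$\|Q-\pi\|\le\tfrac12\mathbb E|\hat Z/Z-1|\le\pi(S>K)+\sqrt{Km/J}.$$

Consequently, for every forking sampler with cost $C\ge1$ and every $\eta\in(0,1]$,
$$J\ge8Cm/\eta^3\quad\text{implies}\quad\|Q-\pi\|\le\|Q'-\pi\|+\eta.$$

If executions have at most $T$ steps, Algorithm 1 evaluates at most $JmT$ steps. The overhead in program steps is therefore polynomial.

*Proof.* A draw preserves $h$ in expectation. By Markov's inequality, it multiplies $h$ by more than $K$ with conditional probability at most $1/K$. The sampler thus sees at most $C/K$ such draws in expectation. Hence $Q'(S>K)\le C/K$, which proves item 1.

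For item 2, let $\Gamma=\{S\le K\}$. We use the particle measures $\gamma_i$, the functions $f_i$, and the martingale $N_i=\gamma_i(f_i)$ that Appendix A.1 associates with $\Gamma$. In particular, $N_0=\pi(\Gamma)$ and $N_m=\hat Z\hat\pi(\Gamma)/Z$.

The function $f_{i+1}$ is at most $h(X_{\tau_{i+1}})/Z$, and it vanishes if some draw so far had ratio above $K$. A nonzero weight multiplies $h$ by at most $2\le K$. By the definition of the ladder, $f_{i+1}\le2^{i+1}K$ on histories of positive weight. Formula (11) now gives
$$\operatorname{Var}(N_{i+1}\mid\text{past})\le\frac{2K}J\,2^i\gamma_i(1)\,N_i.$$
Moreover, $\mathbb E[2^i\gamma_i(1)]=2^ia(\tau_i)\le\mathbb EM_{\tau_i}=1$. By (8) and the right inequality in (7),
$$\mathbb ED(N_m,N_0)=\sum_{i<m}\mathbb ED(N_{i+1},N_i)\le2Km/J.$$
The left inequality in (7) and Cauchy–Schwarz give
$$\mathbb E|N_m-N_0|\le\sqrt{2N_0\cdot2Km/J}\le2\sqrt{Km/J}.$$
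Both $1-N_0$ and $\hat Z/Z-N_m$ are nonnegative with mean $\pi(S>K)$. The triangle inequality and Lemma 1 prove item 2.

For the last claim, combine the two items with $K=2C/\eta$. ∎

The guards need not know $h$ exactly. Suppose that they use an approximation within a factor $\beta$ of $h$, and stop at $\zeta$ at the latest. Then $f_{i+1}\le2^{i+1}\beta K$ and $2^ia(\tau_i)\le\beta$. The same proof gives item 2 with the square root multiplied by $\beta$.

The bound $g\le1$ cannot be dropped. In Section 2, replace the final weight by $4^n$ if all flips are heads, and by 1 otherwise. The posterior gives all heads probability at least $1-2^{-n}$, and a forking sampler finds this execution at cost $2n$. Under any placement, however, the BPF behaves like an unweighted filter until some particle evaluates the large weight. In the unweighted filter, the expected number of such evaluations is $J2^{-n}$. So the BPF needs exponentially many particles. Rescaling and splitting as in Section 3.1 remove the obstruction.

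## 7 Computing Placements

A *finite-state program* is given as an explicit Markov chain with $s$ states and rational probabilities and weights. Each state that evaluates `weight` is labelled by a *site*, which represents a statement in the source code. A *static placement* selects a set of sites and resamples after every visit to them.

**Theorem 5.**

1. For finite-state programs, the index and an index placement $\boldsymbol\sigma^m$ are computable in polynomial time. Under hard conditioning, $\boldsymbol\sigma^s$ attains $V^*$.
2. For every $\delta\in(0,1)$, it is NP-hard to approximate the least variance of a static placement within a factor $2^{s^{1-\delta}}$, even for acyclic programs with hard conditioning.

*Proof.* For item 1, compute $h$ from the linear system $h=gPh$, with $h=1$ on values. By Appendix A.2, $\nu(x)$ is the value of the following linear program in $(u,\lambda)$:
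$$\max\big\{\lambda\in[0,1]:\ u\le h^2+\lambda,\quad u\le gPu,\quad u(x)=h(x)^2+\lambda\big\}.$$
The index times are entrance times of at most $s+1$ nested sets. Their masses and energies are obtained from linear systems. By Lemma 4, problem (4) is a shortest path problem on these times, with at most $\min(m,s)$ edges. Theorem 1 gives optimality.

For item 2, we reduce from positive one-in-three satisfiability, which is NP-complete [14]. An instance is a list of triples of variables, and asks for a set that contains exactly one variable of each triple. Introduce one site per variable and an extra site 0, and let $n$ be even.

The program chooses uniformly among $r$ branches: one reference branch, and one branch per triple. The reference branch performs $n$ fair tests at site 0. The branch for $(x,y,z)$ repeats the following block $n$ times: `weight(1)` at $x$, `weight(1)` at $y$, and a fair test at $z$. Thus $Z=2^{-n}$ and $s=O(rn)$.

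Fix a static placement. Let $t_\ell(i)$ be the number of tests that a surviving execution in branch $\ell$ has passed at $\tau_i$. Then
$$a(\tau_i)=\frac1r\sum_\ell2^{-t_\ell(i)},\qquad b(\tau_i)=\frac1r\sum_\ell2^{t_\ell(i)},$$
and (3) holds with equality. There are three cases.

- Every branch resamples exactly once per repetition. Then $t_\ell(i)\in\{i-1,i\}$ for $i\le n+1$, so $V\le3(n+1)$.
- Some branch never resamples. Then $V_0\ge2^n/r-1$.
- Site 0 is selected, and some branch resamples at least twice per repetition. At $\tau_n$, the reference branch has passed $n$ tests and that branch at most $n/2$. Hence $V_n\ge2^{n/2}/r^2-1$.

The first case is achievable exactly when the instance is satisfiable. With $n=2r^{\lceil2/\delta\rceil}$, we have $s^{1-\delta}=o(n)$. The gap therefore exceeds $2^{s^{1-\delta}}$ for large $r$. ∎

Item 1 does not extend to programs given as source code, unless NP = RP. Consider a program that flips $n$ coins and conditions on a Boolean formula. If the formula is satisfiable, Theorem 3 gives $V^*\le8n\log2$. Suppose that we could efficiently construct efficiently evaluable guards, with polynomially many rounds and variance within a polynomial factor of $V^*$. By Lemma 1, the BPF would then find a satisfying assignment in randomized polynomial time.

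## 8 Related Work

The closest work on PPLs is that of Lundén et al. on correctness [1] and alignment [2,3]. The alignment analysis is proved sound, and its effect on accuracy is evaluated experimentally. Boreale and Collodi [15] avoid the placement question by resampling after every transition of a program graph. Section 2 shows that aligned placements can be exponentially worse than the optimum.

Resampling at stopping times is due to Chen, Xie, and Liu [16], and appears as multilevel SMC in [6]. Jenkins [17] designs such times for coalescent models. Adaptive resampling [11] is a different mechanism, in which one common time is chosen from the state of the whole population.

Under hard conditioning, our problem is the choice of levels in multilevel splitting. For continuous paths, the committor is known to be optimal, with relative variance $\log(1/Z)$; see Cérou et al. [18]. Lagnoux and Lezaud [19] study the shape and position of levels, and Dean and Dupuis [20] give criteria on the large-deviation scale. Our ladders are the committor levels of this literature. Theorem 1 covers arbitrary jumps and every budget of rounds, where the committor is no longer optimal. We know of no earlier exact solution in this generality, and of no counterpart to Theorem 2.

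The optimal stopping tools of Section 4 are classical [7,8,9], as is computing indices by linear programming [21]. What is new is the reward that connects them to the variance of SMC, and the comparison with arbitrary placements in Lemma 6.

The role of the Kullback–Leibler divergence is familiar from importance sampling [22] and nested sampling [23]. Lower bounds like the first claim of Theorem 3 are also known; see, for example, [24]. Twisted SMC [25] uses approximations of $h$ to alter weights and proposals. Golowich et al. [26] bound the error of SMC with look-ahead weights in terms of the one-step ratio of $h$, which they call action-level coverage, and the horizon. Theorem 4 uses the same ratio. It leaves the program's weights in place, replaces the horizon by $\log(1/Z)$, and comes with a lower bound for all forking samplers.

## 9 Conclusions

For programs with weights at most one, the placement of resampling is governed by an index of the remaining computation. Thresholding this index is exactly optimal under hard conditioning and nearly optimal in general. Placement alone also gives the BPF, up to polynomial overhead, the power of any method that runs and copies executions.

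Two limitations remain. For general weights, we have not determined the exact optimum, and Theorem 2 gives a pure constant factor only when $L=O(V^*)$, for instance when $L=O(\mathrm{KL})$. Also, good guards for large programs must rely on approximations of $h$ or $\nu$. Obtaining these by static analysis or from pilot runs is a natural next step.

## A Definitions and Proofs

### A.1 The Particle Martingale

Let $\gamma_0$ be the unit mass at the initial history. If round $i$ produces histories $\xi^j$ with weights $G^j$, let
$$\gamma_{i+1}=\gamma_i(1)\,\frac1J\sum_jG^j\delta_{\xi^j}.$$
After a failure, all these measures are zero. They charge only histories of positive weight, have total mass at most one, and satisfy $\gamma_m=\hat Z\hat\pi$.

Let $G$ be the product of the weights between $\tau_i$ and $\tau_{i+1}$. For a bounded function $f$ of the history up to $\tau_{i+1}$, put
$$T_if=\mathbb E[Gf\mid\mathcal F_{\tau_i}],\qquad T_i'f=\mathbb E[G^2f^2\mid\mathcal F_{\tau_i}].$$
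Below, "past" means the history of the algorithm up to the formation of $\gamma_i$. Given the past, the pairs $(\xi^j,G^j)$ are independent and identically distributed, with ancestors drawn from $\gamma_i/\gamma_i(1)$. Therefore
$$\mathbb E[\gamma_{i+1}(f)\mid\text{past}]=\gamma_i(T_if),\qquad\operatorname{Var}(\gamma_{i+1}(f)\mid\text{past})=\frac{\gamma_i(1)\gamma_i(T_i'f)-\gamma_i(T_if)^2}J.\tag{10}$$
By induction, $\gamma_i(f)$ has mean $\mathbb E[W_{\tau_i}f]$ and variance $O(1/J)$.

For an event $\Gamma$ of complete executions, let $f_m=\mathbf 1_\Gamma/Z$, $f_i=T_if_{i+1}$, and $N_i=\gamma_i(f_i)$. By (10), $N$ is a bounded nonnegative martingale from $N_0=\pi(\Gamma)$ to $N_m=\hat Z\hat\pi(\Gamma)/Z$, and
$$\operatorname{Var}(N_{i+1}\mid\text{past})=\frac{\gamma_i(1)\gamma_i(T_i'f_{i+1})-N_i^2}J.\tag{11}$$

*Proof of Lemma 1.* The martingale property gives $\mathbb E[\hat Z\hat\pi]=Z\pi$.

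Now let $\Gamma$ be the sure event, so that $f_i=h(X_{\tau_i})/Z$. The bounded variables $\gamma_i(1)$, $\gamma_i(T_i'f_{i+1})$, and $N_i$ have means $a(\tau_i)$, $\mathbb E[M_{\tau_{i+1}}^2/W_{\tau_i}]$, and 1, and they converge to these means in $L^2$. Taking expectations in (11) and summing over $i$ proves the variance limit.

The function $(p,q,r)\mapsto\sqrt{pq-r^2}$ is concave on $\{p,q\ge0,\ pq\ge r^2\}$, by Minkowski's determinant inequality for $2\times2$ matrices. Jensen's inequality and (11) give $\mathbb E|N_{i+1}-N_i|\le\sqrt{V_i/J}$. Summing and applying Cauchy–Schwarz yields $\mathbb E|\hat Z/Z-1|\le\sqrt{mV(\boldsymbol\tau)/J}$.

Finally, for every event $\Gamma$,
$$\pi(\Gamma)-Q(\Gamma)=\mathbb E\big[(\hat Z/Z-1)\hat\pi(\Gamma)\big]\le\mathbb E(\hat Z/Z-1)_+=\tfrac12\mathbb E|\hat Z/Z-1|.$$
The supremum of the left side over $\Gamma$ is $\|Q-\pi\|$. ∎

### A.2 The Index and the Profile

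*Proof of Lemma 2.* Optional stopping gives $h(x)=\mathbb E_x[W_\tau h(X_\tau)]$. By Cauchy–Schwarz,
$$h(x)^2\le\mathbb E_x[W_\tau]\;\mathbb E_x[W_\tau h(X_\tau)^2].\tag{12}$$
Hence the numerator in Definition 4 is always nonnegative, and each ratio is at least $h(x)^2$. The choice $\tau=\zeta$ gives the ratio $h(x)$. This proves $h^2\le\nu\le h$.

Fix $\lambda\in[0,1]$ and let $r=h^2+\lambda$. If a bounded measurable $u$ satisfies $u\le r$ and $u\le gPu$, then $W_ku(X_k)$ is a bounded submartingale. So, for every $\tau$,
$$u(x)\le\mathbb E_x[W_\tau r(X_\tau)].\tag{13}$$
The iterates $u^0=r$, $u^{n+1}=\min(r,gPu^n)$ decrease to a measurable $u_\lambda\ge0$ with $u_\lambda=\min(r,gPu_\lambda)$. The process $W_ku_\lambda(X_k)$ is a martingale until the chain enters $\{u_\lambda=r\}$, a set that contains all values. This entrance time gives equality in (13). It is therefore optimal, and $u_\lambda$ is the largest function that satisfies the two inequalities.

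Now $u_\lambda(x)=r(x)$ holds exactly when, for all $\tau$,
$$\mathbb E_x[W_\tau h(X_\tau)^2]-h(x)^2\ge\lambda\big(1-\mathbb E_x[W_\tau]\big).$$
This is equivalent to $\nu(x)\ge\lambda$. (If $h(x)=1$, both sides vanish.) Thus $\{\nu\ge\lambda\}=\{u_\lambda=r\}$ is measurable, and $\sigma_\lambda$ is optimal. This also justifies the linear program in Theorem 5.

For $\lambda<1$, let $\mu\downarrow\lambda$. An execution visits finitely many terms, so almost surely $\sigma_\mu=\sigma_\lambda^+$ for all $\mu$ close enough to $\lambda$. Since $F$ is 1-Lipschitz, bounded convergence shows that $\sigma_\lambda^+$ is optimal. For $\lambda=1$, both $W_k$ and $h(X_k)$ are almost surely constant after $\sigma_1$, so $\sigma_1^+=\zeta$ is optimal as well. ∎

*Proof of Lemma 3.* The profile is a supremum of affine functions with slopes in $[-Z^{-2},0]$. It is therefore convex, Lipschitz, and nonincreasing.

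For item 1, the definition of $F$ gives $Z^2b(\tau)\ge F(\lambda)-\lambda a(\tau)$ for all $\lambda$ and $\tau$. By Lemma 2, equality holds for $\sigma_\lambda$ and $\sigma_\lambda^+$.

For item 2, the function $\lambda\mapsto a(\sigma_\lambda)$ is nonincreasing, with value 1 at 0 and value $Z$ at 1. Because executions are finite, it is left-continuous, with right limits $a(\sigma_\lambda^+)$. Given $z\in[Z,1]$, take the largest $\lambda$ such that $a(\sigma_\lambda)\ge z$. Then $a(\sigma_\lambda^+)\le z$. The convex function $\Phi$ lies above the affine function $z\mapsto Z^{-2}(F(\lambda)-\lambda z)$ and agrees with it at $a(\sigma_\lambda^+)$ and $a(\sigma_\lambda)$. The two functions therefore agree between these points.

For item 3, we have $\Phi(Z)=b(\zeta)=1/Z$ and $\Phi(1)=b(0)=1$. Taking $\lambda=0$ shows that $\Phi\ge1$, so $\Phi=1$ on $[1,\infty)$. By (12), $\Phi(z)\ge1/z$ at the mass of every index time. Item 2 and the convexity of $1/z$ extend this inequality to $[Z,1]$. ∎
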